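# Hidden Convexity of Lyapunov Ranks and Invariant Ellipsoids for Convex Quadratic Maximization over Reachable Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a quadratic function is maximized over the reachable values of a stable affine system, quadratic Lyapunov functions bound the rank of a maximizer and provide invariant ellipsoids. Choosing the best function leads to bilinear matrix inequalities. Using a geometric mean of indefinite matrices, we prove that the feasible multipliers of a class of such inequalities form a convex set in logarithmic coordinates. This has two consequences.

First, consider an affine program without guards, such as a switched affine system, with full-dimensional reachable sets and a convex quadratic objective. Every locally optimal family of invariant ellipsoids is globally optimal. Given a quadratic stability certificate and the vertices of the initial polytopes, the best bound provable by ellipsoids within radius $R$ can be matched up to $\varepsilon$ in time polynomial in the input size, $\log R$ and $\log(1/\varepsilon)$. The centers, the shapes and one multiplier per transition are all unknown.

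Second, when the quadratic part of the objective is semidefinite, Adjé's nonlinear semidefinite program for the Lyapunov rank has no spurious local minimum. Given the vertices of the initial polytope, it is solvable in polynomial time, up to an exponentially small change of the level.

With guards, the first problem is NP-hard. With an indefinite objective, the second can have disconnected sublevel sets.

## 1 Introduction

In this paper, we study how to choose a Lyapunov function in order to maximize a quadratic function over the reachable values of a discrete-time affine system. This maximum measures transient peaks in control and numerical safety in program verification.

For one stable map, Adjé [2] shows that each solution $P$ of the Lyapunov inequality gives a rank beyond which no maximizer occurs. Making this rank small is a nonsmooth, nonconvex semidefinite program. He solves it for diagonal $P$ on a family of $2\times2$ Jordan blocks and leaves the general resolution open.

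With several affine maps, the number of trajectories grows exponentially, and one usually bounds the maximum by an invariant ellipsoid. The same obstacle appears in a stronger form. Each map has its own unknown multiplier, which multiplies the unknown quadratic form. The maps need not share an equilibrium, so the center is unknown too.

Bilinear matrix inequalities are NP-hard in general [17]. Those arising from invariants have been handled with local solvers [5], or by choosing the multipliers before solving a semidefinite program [14, 15]. An iterative method for centered invariants of switched linear systems is given in [3]. To our knowledge, no polynomial-time method was known to find the best invariant ellipsoid when the number of maps is part of the input.

The closest convexity results concern one linear system with bounded inputs, a centered ellipsoid and a single multiplier [1, 11]. Convexity in logarithmic coordinates goes back to Kingman [9] and to geometric programming. For positive definite matrices, the qualitative part of our key inequality is a classical property of the geometric mean [4, 10], used in optimization in [16]. Extending this mean beyond Hermitian positive definite matrices through its integral formula is an idea used by Drury [6] for accretive matrices. The duality in Lemma 1 comes from Potapov's theory of $J$-contractions [13].

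The main contribution is to show that the convexity persists for *indefinite* forms, provided that both sides of each inequality have the same number of negative eigenvalues. An ellipsoid with unknown center is a form with exactly one negative eigenvalue. We obtain the following results.

- A class of bilinear matrix inequalities, with any number of multipliers, is convex in the logarithms of the multipliers. Given bounds and a strictly feasible point, one can optimize over it in polynomial time (Theorems 2 and 3).
- For a semidefinite quadratic part, the program of [2] has no spurious local minimum. Given the initial vertices, it is solvable in polynomial time up to a small change of level (Theorem 4).
- For quadratically stable affine programs without guards, with full-dimensional reachable sets, listed initial vertices and a convex quadratic objective, the best ellipsoidal bound within a given radius is computable to any precision in polynomial time (Theorem 6).

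These results optimize certificates. The best ellipsoidal bound may still exceed the true maximum.

The paper is organized as follows. Section 2 states the two problems. Section 3 proves the key inequality and the general algorithm. Sections 4 and 5 treat Lyapunov ranks and invariant ellipsoids. Section 6 gives examples that delimit the results, and Section 7 concludes.

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $B(p,r)$ for a closed ball. In algorithmic statements, the data are rational, polytopes are given by their vertices, and time is counted in bit operations.

A positive number is *moderate* if it lies in $[2^{-N},2^N]$, where $N$ is bounded by a fixed polynomial in the input size and $\log(1/\varepsilon)$.

### 2.1 Problem Formulation

Let $A\in\mathbb R^{d\times d}$ have spectral radius $0<\rho(A)<1$, let $X^{\rm in}\ne\{0\}$ be a polytope, and let $f(x)=x^\top Qx+q^\top x$. Put
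$$\nu_k=\max_{x\in X^{\rm in}}f(A^kx),\qquad \nu_{\rm opt}=\sup_k\nu_k .$$
A single affine map reduces to this case by translation.

Let $\mathcal L_A=\{P\succ0: P-A^\top PA\succ0\}$. For $P\succ0$, let $\|A\|_P$ be the operator norm associated with $\|x\|_P=\sqrt{x^\top Px}$, and define
$$\mu(P)=\max_{x\in X^{\rm in}}x^\top Px,\qquad \tau(P)=\min\{\tau\ge0:Q\preceq\tau P\},\qquad \|q\|_P^*=\sqrt{q^\top P^{-1}q},$$
$$H_P(r)=\tau(P)\mu(P)\,r^2+\|q\|_P^*\sqrt{\mu(P)}\;r .$$

For $P\in\mathcal L_A$, Adjé [2] proves $\nu_k\le H_P(\|A\|_P^k)$. Fix a level $0<\nu\le\nu_{\rm opt}$, for instance a positive term already computed, and set
$$G_\nu(P)=\frac{\ln H_P^{-1}(\nu)}{\ln\|A\|_P}.$$
Then $H_P^{-1}(\nu)\le1$, and $\nu_k<\nu$ for every $k\ge\lfloor G_\nu(P)\rfloor+1$. This integer is the *Lyapunov rank*. Both $H_P$ and $G_\nu(P)$ are unchanged when $P$ is scaled.

**Problem 1.** Minimize $G_\nu$ over $\mathcal L_A$.

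Hermitian matrices are allowed in [2]. Taking the real part increases none of $\|A\|_P$, $\mu(P)$, $\tau(P)$, $\|q\|_P^*$, so we use real matrices.

### 2.2 From One Map to Affine Programs

An *affine program* is a finite directed graph, with loops and parallel edges allowed. Each location $v$ has a space $\mathbb R^{d_v}$ and a possibly empty initial polytope $X_v^{\rm in}$. Each edge $e:u\to v$ carries a map $T_e(x)=A_ex+b_e$.

There are no guards: an edge can be taken from every state at its source. Let $\mathcal R_v$ be the set of values reachable at $v$. Switched affine systems are the programs with one location. Disturbances in a polytope are covered by one parallel edge per vertex, which leaves the convex hulls of the $\mathcal R_v$ unchanged.

An *ellipsoid* is a set $E=\{g_E\le0\}$, where $g_E(x)=\|x-z\|_P^2-1$ and $P\succ0$. A family of ellipsoids $(E_v)$ is an *invariant* if
$$X_v^{\rm in}\subseteq E_v\quad\text{for all }v,\qquad T_e(E_u)\subseteq E_v\quad\text{for all }e:u\to v.$$
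Fix a location $v_0$. The *value* of an invariant is $\max_{E_{v_0}}f$. It is an upper bound on $\sup_{\mathcal R_{v_0}}f$.

**Problem 2.** Minimize the value over all invariants.

Write $\hat x=(x,1)$, and identify a quadratic function $g$ with the symmetric matrix $J$ such that $g(x)=\hat x^\top J\hat x$. The matrix of $g_E$ is the *normalized matrix* of $E$. Define $M_e$ by $M_e\hat x=\widehat{T_e(x)}$.

We use the S-lemma [12]: if $g,h$ are quadratic functions and $g$ takes a negative value, then $\{g\le0\}\subseteq\{h\le0\}$ if and only if $h\le\alpha g$ for some $\alpha\ge0$. Thus $T_e(E_u)\subseteq E_v$ is equivalent to the bilinear condition
$$M_e^\top J_vM_e\preceq\alpha_eJ_u\quad\text{for some }\alpha_e\ge0. \tag{1}$$

**Assumption 1.** Each $\mathcal R_v$ affinely spans $\mathbb R^{d_v}$.

**Assumption 2.** The input contains matrices $P_v\succ0$ such that $P_u-A_e^\top P_vA_e\succ0$ for every edge $e:u\to v$.

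Assumption 1 amounts to working in the affine hulls of the reachable sets. Assumption 2 is quadratic stability, a *linear* matrix inequality. For one map, it is equivalent to $\rho(A)<1$.

### 2.3 Convex Programming

We use two results from [7].

**(E1)** Given rational linear matrix inequalities whose solution set lies in a given ball, and $r>0$, one can in polynomial time find a rational solution or conclude that the solution set contains no ball of radius $r$. This is the ellipsoid method [7, Section 3.2], with exact separation by Gaussian elimination.

**(E2)** Let $\mathcal K$ be a compact convex set, given with an inner and an outer ball, and put $\mathcal K_{-\eta}=\{a:B(a,\eta)\subseteq\mathcal K\}$. Suppose that an oracle, given rational $a$ and $\eta>0$, correctly asserts either $\operatorname{dist}(a,\mathcal K)\le\eta$ or $a\notin\mathcal K_{-\eta}$. Then, given $c$ and $\eta$ with $\mathcal K_{-\eta}\neq\emptyset$, one can find in oracle-polynomial time a rational $y$ such that
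$$\operatorname{dist}(y,\mathcal K)\le\eta,\qquad c^\top y\le c^\top a+\eta\quad\text{for all }a\in\mathcal K_{-\eta}.$$
This is the Yudin–Nemirovskii theorem [7, Section 4.3].

### 2.4 Running Example

One might impose a common multiplier $\alpha$ in (1) and perform a line search. The resulting loss is unbounded, even in dimension one.

Take $X^{\rm in}=[-1,1]$, $f(x)=x^2$, and the maps $x\mapsto\gamma x$ and $x\mapsto(x\pm1)/2$, where $0<\gamma<1$. The interval $[-1,1]$ is invariant, with value $1$.

Suppose that $[z-s,z+s]$ satisfies (1) with a common $\alpha$. The first map forces $\alpha\ge\gamma^2$. Evaluating the other two inequalities at $z$ gives $(z\mp1)^2/4\le(1-\alpha)s^2$. The value is therefore at least $s^2\ge1/(4(1-\gamma^2))$.

## 3 The Key Inequality and Lyapunov Programs

### 3.1 Tools from Linear Algebra

The *index* of a symmetric matrix is its number of negative eigenvalues.

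**Lemma 1.** Let $J,K$ be nonsingular symmetric matrices of the same index, possibly of different sizes. Put
$$S=K-M^\top JM,\qquad S'=J^{-1}-MK^{-1}M^\top .$$
Then $S\succeq0$ if and only if $S'\succeq0$. If $S\succeq\delta I$ with $\delta>0$, then
$$S'\succeq\big(\|J\|+\|J\|^2\|M\|^2/\delta\big)^{-1}I.$$

*Proof.* By Schur complementation, $\begin{pmatrix}K&M^\top\\M&J^{-1}\end{pmatrix}$ is congruent both to $K\oplus S'$ and to $S\oplus J^{-1}$. Hence $S$ and $S'$ have the same index and the same nullity. The estimate follows from the Woodbury identity $S'^{-1}=J+JMS^{-1}M^\top J$. ∎

An interval $[L,U]=\{J:L\preceq J\preceq U\}$ is *regular* if $L\preceq U$ are nonsingular and have the same index.

**Lemma 2.** Every $J$ in a regular interval $[L,U]$ is nonsingular, has the index of $L$, and satisfies $\|J^{\pm1}\|\le\max(\|L^{\pm1}\|,\|U^{\pm1}\|)$.

*Proof.* The $i$-th eigenvalue of $J$ lies between those of $L$ and $U$, which have the same sign. ∎

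### 3.2 A Geometric Mean of Indefinite Matrices

Two nonsingular symmetric matrices $J_0,J_1$ are *compatible* if $J_0+sJ_1$ is nonsingular for all $s>0$. Any two elements of a regular interval are compatible. Compatibility is preserved by direct sums and by separate positive scalings. It is also preserved by inversion, because
$$J_0^{-1}+sJ_1^{-1}=J_0^{-1}(J_1+sJ_0)J_1^{-1}.$$

For a compatible pair, the harmonic means
$$J(\theta)=\big((1-\theta)J_0^{-1}+\theta J_1^{-1}\big)^{-1},\qquad 0\le\theta\le1,$$
therefore exist. By continuity, they all have the same index. For $0<t<1$, define
$$J_0\#_tJ_1=\frac{\sin\pi t}{\pi}\int_0^\infty\big(J_0^{-1}+sJ_1^{-1}\big)^{-1}s^{t-1}\,ds=\mathbb E\,J(\theta). \tag{2}$$
Here $\theta$ has the Beta$(t,1-t)$ distribution, so $\mathbb E\theta=t$. The second equality is the substitution $s=\theta/(1-\theta)$.

The second expression shows that $J\#_tJ=J$, that the mean commutes with direct sums, and that $t\mapsto J_0\#_tJ_1$ is a continuous path from $J_0$ to $J_1$. Rescaling $s$ in the first expression gives
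$$(c_0J_0)\#_t(c_1J_1)=c_0^{1-t}c_1^t\,(J_0\#_tJ_1)\qquad(c_0,c_1>0). \tag{3}$$

**Theorem 1.** Let $(J_0,J_1)$ and $(K_0,K_1)$ be compatible pairs of the same index, with $M^\top J_iM\preceq K_i$ for $i=0,1$. Then, for $0<t<1$,
$$S_t:=K_0\#_tK_1-M^\top(J_0\#_tJ_1)M\succeq0 .$$
Suppose also that $\Gamma\ge2$ bounds $\|M\|$, $\|J_1\|$, $\|K_0^{-1}\|$, $\|K_1^{-1}\|$, and that $K_1-M^\top J_1M\succeq\Gamma^{-1}I$. Then $S_t\succeq t\,\Gamma^{-11}I$.

*Proof.* By Lemma 1, $S_i':=J_i^{-1}-MK_i^{-1}M^\top\succeq0$. Hence
$$J(\theta)^{-1}-MK(\theta)^{-1}M^\top=(1-\theta)S_0'+\theta S_1'\succeq0. \tag{4}$$
The matrices $J(\theta)$ and $K(\theta)$ have the same index. Lemma 1 therefore gives $K(\theta)-M^\top J(\theta)M\succeq0$, and we take expectations.

Under the additional hypotheses, Lemma 1 gives $S_1'\succeq(\Gamma+\Gamma^5)^{-1}I\succeq\Gamma^{-6}I$. So (4) is at least $\theta\Gamma^{-6}I$. Apply Lemma 1 with $(K(\theta)^{-1},J(\theta)^{-1},M^\top)$ in place of $(J,K,M)$. Since $\|K(\theta)^{-1}\|\le\Gamma$, we obtain
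$$K(\theta)-M^\top J(\theta)M\succeq(\Gamma+\Gamma^{10}/\theta)^{-1}I\succeq\theta\,\Gamma^{-11}I .$$
Taking expectations proves the estimate. ∎

### 3.3 Lyapunov Programs

A *Lyapunov program* has as unknowns a vector $a\in\mathbb R^m$ and symmetric matrices $J_v$, each confined to a given regular interval $[L_v,U_v]$.

A *term* is a block-diagonal matrix with blocks $e^{\lambda(a)}C$. In each block, $\lambda$ is a linear form with integer coefficients, and $C$ is either an unknown $J_v$ or a constant nonsingular symmetric matrix. By Lemma 2, the index of a term does not depend on the unknowns.

A *constraint* has the form
$$M^\top\,\mathbf J(a,J)\,M\preceq\mathbf K(a,J),$$
where $M$ is constant and $\mathbf J,\mathbf K$ are terms of the same index. Its *slack* is $\mathbf K-M^\top\mathbf JM$. The bounds $L_v\preceq J_v\preceq U_v$ have this form and are counted among the constraints. A point has *margin* $\delta$ if all its slacks are at least $\delta I$.

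**Theorem 2.** If $(a^0,J^0)$ and $(a^1,J^1)$ are feasible for a Lyapunov program, then so is
$$\big((1-t)a^0+ta^1,\ (J_v^0\#_tJ_v^1)_v\big),\qquad0<t<1. \tag{5}$$
In particular, the projection of the feasible set on the variables $a$ is convex.

*Proof.* The values of a term at the two points are compatible, block by block. By (3), its value at (5) is the mean $\#_t$ of these two values. Apply Theorem 1 to each constraint. ∎

**Theorem 3.** Let $\ell$ be an integer bounding the encoding length of a Lyapunov program and the absolute values of the coefficients of its forms $\lambda$. Restrict $a$ to $[-\ell,\ell]^m$. Suppose that a rational $\bar a\in[1-\ell,\ell-1]^m$ is given, such that some $(\bar a,\bar J)$ has margin $2^{-\ell}$.

Then, for rational $c$ and $0<\varepsilon<1$, one can compute a rational feasible point at which $c^\top a$ is within $\varepsilon$ of its minimum. The time is polynomial in $\ell$ and the encoding lengths of $c$, $\bar a$ and $\varepsilon$.

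*Proof.* By Lemma 2, we can compute an integer $\Gamma\ge2^\ell$ of polynomial length that bounds the following quantities, for $a$ in the box and $J$ in the intervals:

- the norms of the matrices $M$, of the terms and of their inverses;
- the Lipschitz constants of the slacks in $a$ and in $J$;
- $|c|$, and one plus the diameter of the box.

Let $\mathcal K$ be the projection of the feasible set on $a$. It is compact, and it is convex by Theorem 2. Keeping $J=\bar J$ shows that it contains $B(\bar a,\Gamma^{-2})$.

*Interior points have a margin.* Let $a\in\mathcal K_{-\eta}$ with $\eta\le1$, and put $t=\eta/(2\Gamma)$. Then $a=(1-t)a'+t\bar a$ with $|a'-a|\le\eta$, so $a'\in\mathcal K$. Interpolate a feasible point $(a',J')$ with $(\bar a,\bar J)$ as in (5). By Theorem 1, the resulting point $(a,J^*)$ has margin $\delta=\eta\Gamma^{-12}/2$.

*The oracle.* Let $a$ and $\eta\le 1$ be given. If $a$ is outside the box, then $a\notin\mathcal K_{-\eta}$. Otherwise, replace the numbers $e^{\lambda(a)}$ by rationals so that no slack changes by more than $\delta/8$ on the intervals. Require all the modified slacks to be at least $(\delta/2)I$. These are linear matrix inequalities in $J$, and each of their solutions is feasible for the original constraints.

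If $a\in\mathcal K_{-\eta}$, their solution set contains the ball of radius $\delta/(4\Gamma)$ about $J^*$. Thus (E1) either finds a rational $J$ with $(a,J)$ feasible, or shows that $a\notin\mathcal K_{-\eta}$. This is the oracle required by (E2).

*Optimization.* Now put $t=\varepsilon/(4\Gamma^2)$ and $\eta=t/(2\Gamma^2)$. By convexity, $(1-t)\mathcal K+t\bar a\subseteq\mathcal K_{-2\eta}$. So (E2) returns a point $y$ within $\eta$ of $\mathcal K$ such that
$$c^\top y\le\min_{a\in\mathcal K}c^\top a+t\Gamma^2+\eta.$$
The point $(1-t)y+t\bar a$ lies in $\mathcal K_{-\eta}$. Its objective exceeds the minimum by at most $2t\Gamma^2+\eta\le\varepsilon$. A last call to the oracle supplies $J$. ∎

## 4 On the Computation of the Optimal Lyapunov Rank

Problem 1 needs only Lyapunov programs of index zero.

**Theorem 4.** In the setting of Section 2.1, suppose that $Q\succeq0$ or $Q\preceq0$.

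1. For $P_0,P_1\in\mathcal L_A$ and $0<t<1$, we have $P_0\#_tP_1\in\mathcal L_A$, and for some $w\in(0,1)$,
$$G_\nu(P_0\#_tP_1)\le(1-w)G_\nu(P_0)+wG_\nu(P_1).$$
Consequently, the sublevel sets of $G_\nu$ are path-connected, and every local minimum is global.

2. Given $0<\varepsilon\le 1/2$, one can compute, in time polynomial in the input size and $\log(1/\varepsilon)$, a rational $P\in\mathcal L_A$ such that
$$G_\nu(P)\le\inf_{\mathcal L_A}G_{(1-\varepsilon)\nu}.$$

As $\varepsilon\downarrow0$, the last infimum decreases to $\inf G_\nu$. The integer part is right-continuous, so the returned rank is exactly optimal for all sufficiently small $\varepsilon$. We do not bound how small $\varepsilon$ must be for this.

If $Q\preceq0$, then $\tau\equiv0$, and we replace $Q$ by $0$ in what follows. So assume $Q\succeq0$, and consider the following constraints on $P\succ0$, where $x$ ranges over the vertices of $X^{\rm in}$:
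$$\begin{gathered}A^\top PA\preceq e^{-a_1}P,\qquad x^\top Px\le e^{a_2},\qquad 1\le e^{a_2},\\ Q\preceq e^{a_3}P,\qquad qq^\top\preceq e^{2a_4}P,\qquad e^{a_3}+e^{a_4}\le\nu .\end{gathered} \tag{6}$$
If $Q=0$, we omit $a_3$, its constraint and its summand. We do the same with $a_4$ if $q=0$.

Gaussian elimination gives $Q=B^\top DB$ with $D\succ0$ diagonal. Hence (6) is a Lyapunov program once $P$ is confined to an interval of positive definite matrices.

**Lemma 3.** If $(a,P)$ satisfies (6) and $a_1>0$, then $P\in\mathcal L_A$ and $G_\nu(P)\le a_2/a_1$. Conversely, every $P\in\mathcal L_A$ has a multiple that satisfies (6) with $a_1=-2\ln\|A\|_P$ and $a_2=-2\ln H_P^{-1}(\nu)$.

*Proof.* The constraints give $\|A\|_P\le e^{-a_1/2}$ and $H_P(e^{-a_2/2})\le\tau(P)+\|q\|_P^*\le\nu$. This proves the first claim.

Conversely, scale $P$ so that $\mu(P)=H_P^{-1}(\nu)^{-2}\ge1$. Then $\tau(P)+\|q\|_P^*=\nu$. Take $e^{a_3}=\tau(P)$ and $e^{a_4}=\|q\|^*_P$. ∎

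The next lemma removes the need for an a priori bound on $P$.

**Lemma 4.** Let $\eta\in(0,1)$ be moderate, and let $(a,P)$ satisfy (6) with $a_1>0$. There is a solution $(a',P')$ with $a_1'=a_1-\eta$ and $a_2'\le a_2+\eta$, such that all the $e^{a_i'}$ and all the eigenvalues of $P'$ are moderate, uniformly in $(a,P)$.

*Proof.* Put $\beta^2=e^{-a_1+\eta}$. The number $\rho(A)$ is moderate, being the modulus of a nonzero root of the characteristic polynomial. Since $\rho(A)\le e^{-a_1/2}$, the matrix $A/\beta$ has moderate norm and spectral radius at most $e^{-\eta/2}$.

If $N$ is the strictly triangular part of a Schur form of $A/\beta$, then
$$\sum_{k\ge0}\|(A/\beta)^k\|\le\sum_{j<d}\frac{\|N\|^j}{(1-e^{-\eta/2})^{j+1}}.$$
Thus $W=\sum_k\beta^{-2k}(A^\top)^kA^k$ satisfies $I\preceq W\preceq\omega I$ with $\omega$ moderate.

Both $P$ and $W$ satisfy $A^\top XA\preceq\beta^2X$. This inequality is linear in $X$, and by Lemma 1 it is equivalent to one that is linear in $X^{-1}$. For $\xi>0$, it therefore holds for
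$$P''=(P^{-1}+\xi W^{-1})^{-1}+\xi W .$$
We have $\xi I\preceq P''\preceq\omega(\xi+1/\xi)I$. Moreover, $P''^{-1}\preceq P^{-1}+\xi I$ and $P''\preceq P+\xi\omega I$. Since $Q\succeq0$, it follows that
$$\tau(P'')\le\tau(P)+\xi\|Q\|,\qquad \|q\|^*_{P''}\le\|q\|_P^*+\sqrt\xi\,|q|,\qquad \mu(P'')\le\mu(P)+\xi\omega\,\mu(I).$$

Recall that $e^{a_2}\ge1$. A small moderate $\xi$ therefore gives $\tau(P'')+\|q\|_{P''}^*\le e^{\eta/4}\nu$ and $\mu(P'')\le e^{a_2+\eta/2}$. Take $P'=e^{\eta/2}P''$, with
$$e^{a_2'}=\max(1,\mu(P')),\qquad e^{a_3'}=\tau(P'),\qquad e^{a_4'}=\|q\|_{P'}^*.$$
These numbers are moderate because the eigenvalues of $P'$ are. ∎

*Proof of Theorem 4.* (1) Scale $P_0,P_1$ and choose $a^0,a^1$ as in Lemma 3. By (3), this only rescales their mean. Theorem 2 and Lemma 3 give
$$G_\nu(P_0\#_tP_1)\le\frac{(1-t)a_2^0+ta_2^1}{(1-t)a_1^0+ta_1^1}.$$
The right side is an average of $G_\nu(P_0)$ and $G_\nu(P_1)$ with positive weights. If $G_\nu(P_1)<G_\nu(P_0)$, letting $t\downarrow0$ shows that $P_0$ is not a local minimum.

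(2) Put $g^*=\inf G_{(1-\varepsilon)\nu}$, and let $\bar P$ solve $\bar P-A^\top\bar PA=I$. Evaluating at $\bar P$ gives a moderate rational $\bar g>g^*$. Set $\eta=\varepsilon/(2+2\bar g)$.

We first build a point of (6) with moderate margin. Take $a_1=0$ and rational $a_3,a_4$ with $e^{a_3},e^{a_4}\in[\nu/4,\nu/3]$. Then take for $P$ a large multiple of $\bar P$, and finally take $a_2$ large. Choose an interval for $P$ and a polynomially bounded $\ell$ that accommodate this point, with its margin, and all the points given by Lemma 4. Theorem 3 now applies.

For $g\in[0,\bar g]$, let $\phi(g)$ be the minimum of $a_2-ga_1$ over this bounded program. The function $\phi$ is $\ell$-Lipschitz.

For $c\le1$, we have $H_P(cr)\ge c^2H_P(r)$. Hence
$$-2\ln H_P^{-1}((1-\varepsilon)\nu)\ge-2\ln H_P^{-1}(\nu)+\varepsilon .$$
So if $g>g^*$, Lemma 3 gives a solution of (6) with $a_2+\varepsilon\le ga_1$. Lemma 4 then gives $\phi(g)\le-\varepsilon+\eta(1+g)\le-\varepsilon/2$. By the Lipschitz bound, $\phi(g)\le-3\varepsilon/8$ whenever $g\ge g^*-\varepsilon/(8\ell)$.

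To test a number $g$, run Theorem 3 with accuracy $\varepsilon/4$. Declare success if the output has $a_2-ga_1<0$. Since $a_2\ge0$, success implies $a_1>0$ and $G_\nu(P)<g$.

The test fails at $0$ and succeeds on $[g^*-\varepsilon/(8\ell),\bar g]$. Bisection finds a failure $g_-$ and a success $g_+$ with $g_+-g_-\le\varepsilon/(8\ell)$. Then $g_+<g^*$, and the matrix found at $g_+$ is as required. ∎

## 5 On the Computation of Optimal Invariant Ellipsoids

### 5.1 Interpolation of Ellipsoids

**Lemma 5.** If $0<r<R$ and $B(p,r)\subseteq E\subseteq B(p,R)$, then
$$\frac{|x-p|^2}{2R^2}-2\ \le\ g_E(x)\ \le\ \frac{R\,|x-p|^2}{r^3}-\frac rR .$$

*Proof.* Write $g_E=\|x-z\|_P^2-1$. We have $R^{-2}I\preceq P\preceq r^{-2}I$ and $|z-p|\le R$. The lower bound follows from $|x-z|^2\ge|x-p|^2/2-|z-p|^2$.

Put $s=r/R$. The $P$-ball of radius $s$ about $p$ lies in $E$, so $\|p-z\|_P\le1-s$. The upper bound follows from
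$$\|x-z\|_P^2\le\frac{\|x-p\|_P^2}{s}+\frac{\|p-z\|_P^2}{1-s}.\qquad∎$$

Let $\mathcal I(p,r,R)$ be the interval between the matrices of
$$\frac{|x-p|^2}{4R^2}-3\qquad\text{and}\qquad\frac{2R|x-p|^2}{r^3}-\frac r{2R}.$$
It is regular of index one. Each of its elements has a positive definite quadratic part and is negative at $p$, so it defines an ellipsoid. The interval contains the normalized matrices of Lemma 5, with a moderate margin when $p,r,R$ have polynomial length.

Say that two ellipsoids $E_0,E_1$ *overlap* if they have a common interior point. Their normalized matrices $J_0,J_1$ then lie in a common interval $\mathcal I(p,r,R)$. By Theorem 1, so does their mean. Hence
$$E_t=\{x:\hat x^\top(J_0\#_tJ_1)\hat x\le0\}$$
is a continuous path of ellipsoids from $E_0$ to $E_1$.

**Theorem 5.** Let $E_0,E_1\subset\mathbb R^d$ overlap, and let $0<t<1$. Then:

1. $E_0\cap E_1\subseteq E_t\subseteq(1-t)E_0+tE_1$.
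2. $\operatorname{vol}E_t\le(\operatorname{vol}E_0)^{1-t}(\operatorname{vol}E_1)^t$.
3. If $T$ is affine, $E_0',E_1'$ overlap, and $T(E_i)\subseteq E_i'$ for $i=0,1$, then $T(E_t)\subseteq E_t'$.

*Proof.* (1) Let $x$ be interior to both ellipsoids. Theorem 1, with $M=\hat x$ and the negative scalars $K_i=\hat x^\top J_i\hat x$, shows that $x\in E_t$. Taking closures gives the first inclusion.

For $y\ne0$, choose $\kappa$ such that $y^\top x+\kappa>0$ on $E_0\cup E_1$. Let $h_i$ be the maximum of this function on $E_i$, and define $M\hat x=(y^\top x+\kappa,1)$. The S-lemma gives
$$M^\top\operatorname{diag}(1,-h_i^2)\,M\preceq\alpha_iJ_i,$$
where $\alpha_i>0$ because $y\ne0$. By Theorem 1 and (3), every $x\in E_t$ satisfies
$$y^\top x+\kappa\le h_0^{1-t}h_1^t\le(1-t)h_0+th_1 .$$
This inequality between support functions is the second inclusion.

(2) By compatibility, $Z=J_0^{-1}J_1$ has no eigenvalue in $(-\infty,0]$. The integrand in (2) is $J_0(I+sZ^{-1})^{-1}s^{t-1}$, so $J_0\#_tJ_1=J_0Z^t$, with the principal power. Consequently,
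$$|\det(J_0\#_tJ_1)|=|\det J_0|^{1-t}|\det J_1|^t,\qquad (J_0\#_tJ_1)^{-1}=J_0^{-1}\#_tJ_1^{-1}.$$

Let $n$ be the last basis vector of $\mathbb R^{d+1}$. A normalized matrix satisfies $\det J=-\det P$ and $n^\top J^{-1}n=-1$. By homogeneity, the ellipsoid defined by any positive multiple $J$ of a normalized matrix has volume
$$\operatorname{vol}B(0,1)\cdot|\det J|^{-1/2}\,|n^\top J^{-1}n|^{-(d+1)/2}.$$
Apply Theorem 1 to $(J_0^{-1},J_1^{-1})$, with $M=n$ and $K_0=K_1=-1$. It gives $n^\top(J_0\#_tJ_1)^{-1}n\le-1$, which proves the claim.

(3) If $T$ is constant, use the first inclusion in (1). Otherwise, the multipliers given by the S-lemma for the two inclusions are positive, and Theorem 1 together with identity (3) gives the result. ∎

### 5.2 The Optimal Invariant

**Theorem 6.** Consider an affine program without guards that satisfies Assumption 1, and let $Q\succeq0$.

1. Every invariant that locally minimizes the value minimizes it globally. The same holds for the volume of $E_{v_0}$.
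2. Suppose that Assumption 2 also holds, and let $R\ge1$ and $0<\varepsilon<1$ be part of the input. One can compute in polynomial time an invariant with rational matrices, and a rational upper bound $c$ on its value, such that
$$c\le\varepsilon+\inf\Big\{\max_{E_{v_0}}f:\ (E_v)\text{ is an invariant and }E_v\subseteq B(0,R)\text{ for all }v\Big\}.$$
3. Under the same assumptions, if there is one location and $Q\succ0$, the same holds with the infimum over all invariants.

*Proof.* (1) Every invariant contains the convex hulls of the $\mathcal R_v$. By Assumption 1, any two invariants therefore overlap at each location. By Theorem 5, their interpolation is an invariant. Since $f$ is convex,
$$\max_{E_t}f\le(1-t)\max_{E_0}f+t\max_{E_1}f$$
at $v_0$, and the same inequality holds for the logarithm of the volume. Letting $t\downarrow0$ proves the claim.

(2) *Step 1: inner balls.* We use Karr's procedure [8]. At each $v$, maintain an affinely independent set $S_v\subseteq\mathcal R_v$, starting from a maximal such set of initial vertices. As long as some $T_e(x)$, with $e:u\to v$ and $x\in S_u$, lies outside the affine hull of $S_v$, add it to $S_v$.

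There are at most $\sum_v(d_v+1)$ additions, so all the points have polynomial length. At the end, the affine hull of $S_v$ contains $\mathcal R_v$. By Assumption 1, the simplex $\operatorname{conv}S_v$ contains a computable ball $B(p_v,r)$ with $r$ moderate. Every invariant contains these balls.

An edge $e:u\to v$ with $A_e=0$ only requires $b_e\in E_v$. We delete it and treat $b_e$ as an initial vertex at $v$.

*Step 2: a strict invariant.* By Assumption 2, there is a rational $\bar a<0$ such that $1-e^{\bar a}$ and the eigenvalues of all the matrices $D_e=e^{\bar a}P_u-A_e^\top P_vA_e$ are moderate. Put $\bar J_v=\operatorname{diag}(\kappa P_v,-1)$. Then
$$e^{\bar a}\bar J_u-M_e^\top\bar J_vM_e=\begin{pmatrix}\kappa D_e&-\kappa A_e^\top P_vb_e\\-\kappa b_e^\top P_vA_e&1-e^{\bar a}-\kappa b_e^\top P_vb_e\end{pmatrix}.$$
The Schur complement of the upper block equals $1-e^{\bar a}$ minus a fixed multiple of $\kappa$. For a small moderate $\kappa$, these matrices thus have a moderate least eigenvalue, and $\hat x^\top\bar J_v\hat x\le-1/2$ at every initial vertex $x$ of $v$.

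Choose a moderate $R'>r$ such that each $B(p_v,R')$ contains $B(0,R)$ and the ellipsoid of $\bar J_v$.

*Step 3: the program.* Replace $f$ by $f+\varepsilon|x|^2/(2R^2)$. Upper bounds for the new objective hold for the old one, and values in $B(0,R)$ increase by at most $\varepsilon/2$. We can now write
$$f(x)=f_*+(x-x_*)^\top Q(x-x_*),\qquad Q\succ0.$$
Define $M\hat x=(x-x_*,1)$, and consider the constraints
$$J_v\in\mathcal I(p_v,r,R'),\qquad M_e^\top J_vM_e\preceq e^{a_e}J_u,\qquad M^\top\operatorname{diag}(e^{a'}Q,-e^{a''})M\preceq J_{v_0}. \tag{7}$$
All terms have index one, so this is a Lyapunov program. The last constraint implies $f\le f_*+e^{a''-a'}$ on the ellipsoid of $J_{v_0}$.

The matrices $\bar J_v$ give a point of (7) with moderate margin: take $a_e=\bar a$, $a''=1$, and $e^{a'}$ small and moderate.

Now let $(E_v)$ be any invariant in $B(0,R)$, and put $h=\max_{E_{v_0}}f-f_*$. The inner and outer balls show that $h$ is moderate. By Lemma 5 and the S-lemma, the normalized matrices satisfy (7) with $e^{a''-a'}=h$. Comparing quadratic parts, and evaluating at the centers of $E_u$ and $E_{v_0}$, gives
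$$\frac{\|A_e\|^2r^2}{R'^2}\le e^{a_e}\le1,\qquad \frac1h\le e^{a'}\le\frac1{r^2\|Q\|}.$$
So all the logarithmic variables lie in a box of polynomial width that does not depend on $(E_v)$.

*Step 4: the initial conditions.* Interpolate the point of $(E_v)$ with the strict point as in (5), using a small moderate $t$. By Theorem 1, the result has a moderate margin in (7). By Theorem 5, its ellipsoids contain the initial vertices. For any prescribed moderate $\varepsilon'$, we can choose $t$ so that $a''-a'\le\ln h+\varepsilon'$.

Subtract $\eta I$ from each $J_v$, where $\eta\le1/4$ is moderate and small enough to preserve (7). We then have
$$\hat x^\top J_v\hat x\le-\eta\qquad\text{for every initial vertex }x\text{ of }v. \tag{8}$$
The choices of $t$ and $\eta$ do not depend on $(E_v)$.

The scalar $-\eta$ is a term of index one. Hence (7)–(8) is a Lyapunov program, and the strict point still has a moderate margin. Every solution defines an invariant.

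Minimize $a''-a'$ by Theorem 3, with accuracy $\varepsilon'$. For each invariant in $B(0,R)$, the output satisfies $e^{a''-a'}\le he^{2\varepsilon'}$. Since $h$ has a moderate upper bound, a moderate $\varepsilon'$ makes this at most $h+\varepsilon/4$. Round $f_*+e^{a''-a'}$ upward within $\varepsilon/4$ to obtain $c$.

(3) An invariant whose value is at most that of the strict invariant lies in the corresponding sublevel set of $f$. Since $Q\succ0$, this set lies in a ball of computable moderate radius. Take this radius as $R$. ∎

**Remark.** Theorem 6 also gives stopping ranks for switched affine systems without a common equilibrium. Use locations $0,\ldots,N$, with the initial polytope at $0$. Put a copy of each map from $k$ to $k+1$ and from $N$ to itself, and take $v_0=N$. An invariant of value less than $\nu$ proves that $f<\nu$ from time $N$ on. Under the hypotheses of the theorem, the whole sequence of ellipsoids is optimized in time polynomial in $N$.

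## 6 Examples

### 6.1 The Running Example of [2]

Adjé considers $A=\gamma\begin{pmatrix}1&1\\0&1\end{pmatrix}$, $X^{\rm in}=[-1,1]^2$, $f(x)=x_1^2$ and $P=\operatorname{diag}(1,b)$. He observes that $G_\nu$ is not convex in $b$, and shows by a second-derivative computation that it has a single critical point.

The mean of $\operatorname{diag}(1,b_0)$ and $\operatorname{diag}(1,b_1)$ is $\operatorname{diag}(1,b_0^{1-t}b_1^t)$. The absence of spurious minima in this family is thus an instance of Theorem 4.

### 6.2 An Indefinite Objective

The first statement of Theorem 4 fails for indefinite $Q$. Take
$$A=\begin{pmatrix}\rho&0\\ \sigma&\rho\end{pmatrix},\quad\rho=10^{-20},\quad\sigma=10^{-6},\qquad f(x)=x_1^2+10^4x_2(2x_1-x_2).$$
Let $X^{\rm in}$ consist of the point $x^0=(1,0)$, and let $\nu=\nu_0=1$. Then
$$G_\nu(P)=\frac{\ln(\tau(P)\mu(P))}{-2\ln\|A\|_P}.$$

For $P=\operatorname{diag}(1,p)$, we have $\mu(P)=1$, $\|A\|_P\le\rho+\sigma\sqrt p$ and $\tau(P)\le1+10^8/(10^4+p)$. Hence $G_\nu<0.11$ at $p=10^{-28}$, and $G_\nu<0.003$ at $p=10^{10}$.

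Now let $P$ be any matrix with $\|A\|_P\le\sigma$. The vector $y=(1,1)=(1-\rho/\sigma)x^0+Ax^0/\sigma$ satisfies $\|y\|_P\le2\|x^0\|_P$ and $f(y)>10^4$. Therefore $\tau(P)\mu(P)\ge2500$. Since $\|A\|_P\ge\rho$, we get $G_\nu(P)>0.08$. If $\|A\|_P=\sigma$, we get $G_\nu(P)>0.28$.

So $\{G_\nu\le0.2\}$ is disconnected, and no continuous descent from $\operatorname{diag}(1,10^{-28})$ approaches the infimum.

### 6.3 Guarded Transitions

The absence of guards in Theorem 6 cannot be dropped unless P = NP. Consider one location with transitions "if $x=p$ then $x:=p'$", written $p\to p'$. An ellipsoid is invariant if it contains $X^{\rm in}$ and contains $p'$ whenever it contains $p$. The maps are constant, so Assumption 2 holds with $P=I$.

**Proposition 1.** For such systems, with a full-dimensional initial polytope and a linear objective, it is NP-hard to distinguish the following two cases: some invariant in $B(0,2)$ has value at most $1$; every invariant has value at least $2$.

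*Proof.* We reduce from 3-SAT. Use coordinates $x_i,y_i$ for each variable $i$, a coordinate $z_l$ for each literal $l$, and a coordinate $w$, which is the objective. Bold letters denote the corresponding unit vectors.

Let $X^{\rm in}$ have vertices $\pm\mathbf x_i$, $\pm\mathbf y_i$, $\pm\mathbf z_l/4$ and $\pm\mathbf w/4$. The transitions are
$$\pm\tfrac23(\mathbf x_i+\mathbf y_i)\to\mathbf z_i,\qquad\pm\tfrac23(\mathbf x_i-\mathbf y_i)\to\mathbf z_{\neg i},$$
and, for each clause $l_1\vee l_2\vee l_3$,
$$\tfrac13(\mathbf z_{\neg l_1}+\mathbf z_{\neg l_2}+\mathbf z_{\neg l_3})\to2\mathbf w .$$

Given a satisfying assignment, put $s_i=1$ if $i$ is true and $s_i=-1$ otherwise. The ellipsoid
$$\sum_i(x_i^2-s_ix_iy_i+y_i^2)+\sum_{l\text{ true}}z_l^2+16\sum_{l\text{ false}}z_l^2+w^2\le1$$
lies in $B(0,2)$. It contains $X^{\rm in}$ and the vectors $\mathbf z_l$ of the true literals. The left side equals $4/3$ at the points sent to false literals, and is at least $16/9$ at the clause points. So this ellipsoid is an invariant of value $1$.

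Conversely, let $E$ be an invariant whose quadratic part is $P$. Let $\theta_i>0$ be the trace of $P$ on the plane of $x_i,y_i$. The average of $g_E$ over $\pm\mathbf x_i,\pm\mathbf y_i$ is $g_E(0)+\theta_i/2\le0$. Its average over the four points $\frac23(\pm\mathbf x_i\pm\mathbf y_i)$ is $g_E(0)+4\theta_i/9<0$.

Thus $E$ contains one of these four points, and hence $\mathbf z_i$ or $\mathbf z_{\neg i}$. Choose an assignment whose true literals all have their vector in $E$. If the formula is unsatisfiable, this assignment falsifies a clause. By convexity, $E$ contains the point of that clause, and so it contains $2\mathbf w$. ∎

## 7 Conclusion and Future Works

A Lyapunov inequality between forms of equal index is linear in the forms, and is equivalent to an inequality linear in their inverses. The geometric mean uses both facts and turns products of multipliers into sums of logarithms. Under the hypotheses of Theorems 4 and 6, this gives global optimality and polynomial-time algorithms for Lyapunov ranks and for invariant ellipsoids with unknown centers.

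Our algorithm nests two ellipsoid methods and has not been implemented. An interior-point method for Lyapunov programs would be of practical interest. Two further questions remain open here: whether the radius $R$ can be removed from Theorem 6 in general, and whether Problem 1 can be solved to high precision in polynomial time for indefinite $Q$.
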